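# The Curvature Spectrum Determines the Minimax Error Floor of Pruned and Quantized Federated Learning up to a Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence bounds for federated learning (FL) with model pruning typically contain an error floor of order at least $\rho L^2D^2$, where $\rho$ is the pruning ratio, $L$ the smoothness constant, and $D$ the model norm. We assume that gradient differences are bounded by $\|H(u-v)\|$ for a fixed matrix $H\succeq0$; ordinary smoothness is the case $H=LI$. We then replace $\rho L^2$ by an explicit function $\Phi_s$ of the eigenvalues $\lambda_1\ge\dots\ge\lambda_J$ of $H$ and the number $s$ of retained weights. It never exceeds $\rho L^2$, and it vanishes exactly when $\operatorname{rank}H\le s$. First, if the server knows $H$ and gradients and models are bounded, a compensated pruning rule has floor $\Phi_sD^2$ for non-convex losses, non-IID data, and any quantization bit width. Second, over losses with a stationary point of norm at most $D$, the minimax floor is $\Phi_sD^2$ up to a universal constant, for every spectrum and every $s$. Third, for a common pruning ratio and bounded gradients and models, we give a polynomial-time algorithm that does not know $H$. For any chosen $1\le r\le s-5$, it reaches the floor $O(\alpha^{-8}\rho\lambda_{r+1}^2D^2)$ with high probability, where $\alpha=(s-r)/J$.**

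***Index Terms*—Wireless federated learning, model pruning, quantization, error floor, minimax lower bound.**

## I. Introduction

Wireless FL trains a shared model on devices with little computing power and uplink capacity [2]. Pruning shrinks the model that a device evaluates, and quantization shortens the message that it uploads. The two errors behave differently. Unbiased quantization noise averages out over rounds. A gradient computed at a pruned model is biased, and this bias leaves an error floor.

Li, Gao, Chiasserini, and Deng [1, Theorem 1] analyze both operations together. Written for the full squared gradient norm, their bound has the pruning term
$$\frac{2J}{p^*}\,\bar\rho\,L^2D^2. \tag{1}$$
Here $J$ is the model size, $\bar\rho$ is the mean pruning ratio of the selected devices, and $p^*\le1$ is a coverage ratio. This term charges every pruned weight the largest curvature $L$, even if the loss is stiff in only a few directions. We ask which part of the curvature pruning really has to pay for.

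### A. Related Works

Floors proportional to $L^2$ times the squared pruning error appear in [3] for one machine and in [4] for heterogeneous FL. The recent methods [5], [6] choose masks from curvature or Fisher information, and their bounds keep a pruning or masking error term. Shulgin and Richtárik [7] identify an irreducible bias of independent subnetwork training on quadratic losses. To our knowledge, no earlier work determines the best floor for a given curvature spectrum.

Matrix smoothness has been used to improve gradient compression [8], and experiments suggest that network gradients concentrate in a small stiff subspace [9]. Adjusting retained weights to make up for pruned ones is the idea of Optimal Brain Surgeon [10]. We combine it with volume sampling [11]–[13]. The expected-error formula that we use appears, for kernel interpolation, in Belhadji, Bardenet, and Chainais [14]. Lower bounds with spectral tail sums are known in sampling theory [15].

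Our second algorithm borrows gradual pruning [16], gradient-based regrowth [17], subset selection [18], [19], and the log-determinant potential of online learning [20]. That a norm-scaled unbiased quantizer causes no floor is standard [21].

### B. Challenges and Contributions

There are two main difficulties. A lower bound must defeat every mask and every choice of retained values. An algorithm that does not know the curvature must protect the stiff directions without ever evaluating a dense model. Our contributions are the following.

- With known curvature, we replace (1) by a spectral floor. It is at most $\rho L^2D^2$, and it is of order $\rho L^2D^2J^{-2\kappa}$ when $\lambda_i=Li^{-\kappa}$ and $\rho$ is bounded away from one (Theorem 1).
- For every spectrum and every common pruning ratio, we prove a lower bound of the same order against all algorithms that evaluate only pruned models (Theorem 2).
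- With unknown curvature and a common ratio, we replace $L$ in the floor by $\lambda_{r+1}$, at a cost polynomial in $J/(s-r)$ (Theorem 3).

Our upper bounds concern modified learning processes, not the APQ-FL procedure of [1]. For $H=LI$ they give the familiar order $\rho L^2D^2$, so the gain over [3], [4] requires a non-flat spectrum.

Section II describes the model, and Section III gives the upper and lower bounds. Section IV treats unknown curvature, Section V gives examples, and Section VI concludes.

## II. System Model

A server and $K$ devices minimize $F=\frac1K\sum_kF_k$ over $\mathbb R^J$. Let $F_*=\inf F>-\infty$ and $\Delta=F(w_0)-F_*$. For an index set $\mathcal S$, the vector $v_{\mathcal S}$ equals $v$ on $\mathcal S$ and zero elsewhere. The letters $c$ and $C$ denote positive universal constants.

### A. Model Pruning

In round $t$, device $k$ can evaluate a model $x_t^k$ with at most $s_t^k=(1-\rho_t^k)J\ge1$ nonzero weights. We call such a model $s_t^k$-sparse. The server chooses both its support and its values.

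### B. Model Quantization

We use the stochastic quantizer $\mathcal Q$ of [1] with range $[0,\|v\|_\infty]$. Each magnitude is rounded without bias to an adjacent point of a uniform grid with $2^q$ points, where $q\ge1$. As in [1], the range is sent in a header and treated as exact. If $v$ has $b$ entries, then
$$\mathbb E\mathcal Q(v)=v,\qquad \mathbb E\|\mathcal Q(v)\|^2\le\Big(1+\frac{b}{4(2^q-1)^2}\Big)\|v\|^2. \tag{2}$$

### C. Learning Process

Device $k$ joins the selected set $\mathcal K_t$ independently with probability $\pi_t^k>0$. It averages $\tau$ independent stochastic gradients at $x_t^k$ into a vector $v_t^k$. It then uploads the entries in a uniformly random set $\mathcal I_t^k$ of size $b_t^k\ge1$, with bit width $q_t^k$. The server forms
$$\hat g_t=\frac1K\sum_{k\in\mathcal K_t}\frac{J}{\pi_t^kb_t^k}\,\mathcal Q\big((v_t^k)_{\mathcal I_t^k}\big). \tag{3}$$
The schedules $s,\pi,b,q$ are arbitrary but deterministic.

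An uploaded entry may belong to a zero weight. In the accounting of [1], the mask therefore has at most $s_t^k+b_t^k$ entries. None of our floors depends on $b_t^k$, so one extra entry suffices.

Every device must have some chance of being selected. Take $J=1$, $F_1=(w-1)^2/2$, $F_2=(w+1)^2/2$, and $w_0=1$, and select only device 1. With exact gradients, $\tau=1$, and no pruning, the model never moves and $|F'|=1$. The bound of [1] tends to zero here as $T,q\to\infty$. Its step (36) treats the selected devices' mean gradient as the global one, which needs a further assumption on non-IID data.

## III. Convergence Analysis and Minimax Error Floor

### A. Convergence Analysis

**Assumption 1** (Curvature Matrix). *There are symmetric matrices $0\preceq H_k\preceq LI$ such that $\|\nabla F_k(u)-\nabla F_k(v)\|\le\|H_k(u-v)\|$ for all $u,v$.*

**Assumption 2** (Gradient Noise). *The stochastic gradients of $F_k$ are unbiased and have variance at most $\sigma^2$.*

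**Assumption 3** (Bounded Gradient and Model). *(a) At every model sent to a device, the stochastic gradient has second moment at most $G^2$. (b) $\mathbb E\|w_t\|^2\le D^2$ for all $t$.*

Every $L$-smooth loss satisfies Assumption 1 with $H_k=LI$. For a linear predictor with feature second-moment matrix $\Sigma$ and a possibly non-convex loss with $|\ell''|\le1$, one may take $H_k=(\|\Sigma\|\Sigma)^{1/2}$. For deep networks, a fixed non-flat $H_k$ is a modeling assumption.

**Lemma 1.** *Under Assumptions 2 and 3(a), given the pruned models, $\hat g_t$ has mean $\frac1K\sum_k\nabla F_k(x_t^k)$ and variance at most*
$$V=\frac{\sigma^2}{K\tau}+\max_t\frac{G^2}{K^2}\sum_k(\omega_t^k-1),\qquad \omega_t^k=\frac{J}{\pi_t^kb_t^k}\Big(1+\frac{b_t^k}{4(2^{q_t^k}-1)^2}\Big).$$

*Proof:* Given $v_t^k$, the contribution of device $k$ to $K\hat g_t$ has mean $v_t^k$. By (2), its second moment is at most $\omega_t^k\|v_t^k\|^2$. The devices are independent, so the law of total variance gives the claim. ∎

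Let $H\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_J$, and put $h_i=\lambda_i^2$. Write $e_j$ for the elementary symmetric polynomial of degree $j$. Define
$$\Phi_s(H)=\frac{h_1\,e_s(h_2,\dots,h_J)}{e_s(h_1,\dots,h_J)}, \tag{4}$$
with $\Phi_s(H)=0$ if $\operatorname{rank}H\le s$.

*Compensated pruning* of $w$ draws a set $\mathcal S$ of size $s$ with probability proportional to $\det(H^2)_{\mathcal S\mathcal S}$. This takes polynomial time [12]. If $\operatorname{rank}H\le s$, it instead takes $s$ columns that span the range of $H$. It returns a minimizer $x$ of $\|H(w-x)\|$ among vectors supported on $\mathcal S$.

**Lemma 2.** *Compensated pruning satisfies $\mathbb E\|H(w-x)\|^2\le\Phi_s(H)\|w\|^2$. With $\rho=1-s/J$, we have $\Phi_s\le\rho\lambda_1^2$. Moreover, for $1\le r\le s<n\le J$,*
$$\Big(1-\frac sn\Big)\lambda_n^2\;\le\;\Phi_s\;\le\;\frac{1}{s-r+1}\sum_{i=r+1}^{r+J-s}\lambda_i^2. \tag{5}$$

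*Proof:* See Appendix A.

**Theorem 1.** *Let $x_t^k$ be the compensated pruning of $w_t$ with matrix $H_k$ and size $s_t^k$. Let $w_{t+1}=w_t-\eta\hat g_t$ with $0<\eta\le1/L$. Under Assumptions 1–3,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2\Delta}{\eta T}+\eta LV+\underbrace{\frac{D^2}{T}\sum_{t=0}^{T-1}\Big(\frac1K\sum_k\sqrt{\Phi_{s_t^k}(H_k)}\Big)^2}_{\text{pruning floor}}. \tag{6}$$

*Proof:* See Appendix A.

With $\eta\propto T^{-1/2}$, the first two terms are $O(T^{-1/2})$. Bit widths and selection probabilities enter only through $V$. By Lemma 2, the floor is at most $L^2D^2$ times the mean pruning ratio over all devices and rounds. It contains neither $J$ nor $1/p^*$ as a factor.

### B. Minimax Error Floor

Fix a spectrum $(\lambda_i)$, an integer $1\le s<J$, and $D>0$. Let $\mathcal F$ be the class of instances with the following two properties:

- Assumptions 1 and 2 hold with a common matrix $H_k=H$ that has this spectrum.
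- $F$ has a stationary point of norm at most $D$.

Consider all randomized algorithms that evaluate the losses only at $s$-sparse models. Their output $\hat w_T$ after $T$ rounds may be dense. Define
$$\mathcal E^*=\inf_{\text{algorithms}}\ \sup_{\mathcal F}\ \limsup_{T\to\infty}\mathbb E\|\nabla F(\hat w_T)\|^2.$$

**Theorem 2.** *For every spectrum and every $1\le s<J$,*
$$c\,\Phi_sD^2\le\mathcal E^*\le\Phi_sD^2. \tag{7}$$
*The lower bound holds for every $T$. It holds even if the local losses are identical and convex, $H$ is known, and each evaluation returns the exact value and the full, unquantized gradient.*

*Proof:* See Appendix B.

**Remark 1.** In (6), $D$ bounds the iterates, while in (7) it bounds a stationary point. We prove the upper bound in (7) by exhaustive search. For convex $F$, a projected version of the method of Theorem 1 reaches $C\Phi_sD^2$ with the second meaning of $D$ and without Assumption 3(b). Appendix B proves this as well.

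## IV. Pruning with Unknown Curvature

Suppose now that all devices receive the same $s$-sparse model, and let $m=J-s=\rho J\ge1$. Let $0\preceq H\preceq LI$ be any matrix for which the inequality of Assumption 1 holds for $F$. One such matrix is $(\frac1K\sum_kH_k^2)^{1/2}$. The server does not know $H$.

### A. Gradient Estimation

Fix integers $N,B\ge1$ and $\beta\in(0,1)$, and let $Q=\lceil8\ln(N/\beta)\rceil$. To estimate $\nabla F(x)$, the server averages (3) over each of $Q$ groups of $B$ rounds. Among balls centered at a group mean, it finds the smallest that contains more than half of the means, and it returns the center. This is the median rule of [22].

### B. Prune-and-Regrow Strategy

Choose $1\le r\le s-5$ and set
$$\alpha=\frac{s-r}{J},\qquad a=\Big\lfloor\frac{s-r}{5}\Big\rfloor\ge\frac{\alpha J}{9},\qquad n=\min\{m,a\},\qquad\theta=\frac{\alpha^{3/2}}{1000}.$$

We use the following published result. It is the dual-set sparsification lemma of [18] with the standard basis as the second set; see also [19].

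**Lemma 3** ([18], [19]). *Let $\mathcal U\subset\mathbb R^J$ be a subspace of dimension $d$, and let $d<p\le J$. One can find in polynomial time a set $\mathcal C$ of $p$ indices such that*
$$\|u_{\mathcal C}\|\ge\frac{\sqrt p-\sqrt d}{\sqrt p+\sqrt J}\,\|u\|\quad\text{for all }u\in\mathcal U.$$

The algorithm keeps an estimate $\mathcal U$ of the stiff subspace and never prunes the associated core $\mathcal C$. It fades other weights out slowly, so that training absorbs the damage. If training stalls while the full gradient is large, the change in gradient reveals a direction missing from $\mathcal U$.

**Algorithm 1** Prune-and-Regrow with a Learned Core

Initialize $M=0\in\mathbb R^{J\times J}$.

1. **Start a run.** Let $\mathcal U$ be spanned by $r+a$ leading orthonormal eigenvectors of $M$. Choose $\mathcal C$ of size $r+2a$ by Lemma 3. Choose a set $\mathcal Z$ of $m+n$ indices outside $\mathcal C$. Let $x$ be $w_0$ with the entries in $\mathcal Z$ set to zero.
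2. **Start a cycle.** Obtain an estimate $g_0$ of $\nabla F(x)$ and set $g=g_0$. Let $\tilde g=g_0-u_0$, where $u_0\in\mathcal U$ minimizes $\|(g_0-u_0)_{\mathcal C}\|$.
3. **Choose weights to fade.** Take the $2n$ indices outside $\mathcal C\cup\mathcal Z$ with the smallest $|x_j|$. Let $\mathcal P$ be the $n$ of them with the smallest $|\tilde g_j|$.
4. **Regrow.** Remove from $\mathcal Z$ its $n$ indices with the largest $|\tilde g_j|$. Let $\mathcal A$ be the complement of $\mathcal Z\cup\mathcal P$.
5. **Test for a stall.** If $\|g_{\mathcal A}\|\le\theta\|g\|$, set $M\leftarrow(1-\frac1{2r})M+(g-g_0)(g-g_0)^\top$ and go to line 1.
6. **Step.** Subtract $\eta g_{\mathcal A}/\|g_{\mathcal A}\|$ from $x$. Move $x_{\mathcal P}$ straight toward zero by the distance $\min\{\theta\eta/4,\|x_{\mathcal P}\|\}$.
7. If $x_{\mathcal P}=0$, add $\mathcal P$ to $\mathcal Z$ and go to line 2. Otherwise obtain a new estimate $g$ of $\nabla F(x)$ and go to line 5.

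Stop after $N$ estimates. Return the model $\hat x$ whose estimate had the smallest norm.

Line 3 is well defined, because $s-r-2a-n\ge\frac25(s-r)\ge2n$ indices lie outside $\mathcal C\cup\mathcal Z$. Every model vanishes on $\mathcal Z$ and $|\mathcal Z|\ge m$, so every model is $s$-sparse.

**Theorem 3.** *Let Assumptions 1, 2, and 3(a) hold. Let $\Delta'>0$ bound $F-F_*$ at every vector obtained by zeroing entries of $w_0$. Suppose that $D$ bounds the norm either of every model formed by Algorithm 1, or of every $w$ with $F(w)\le F_*+\Delta'$. Take $N\ge12r\ln(eN)$ and $\eta=\sqrt{r\Delta'\ln(eN)/(LN)}$. Then after $T=NBQ$ rounds, with probability at least $1-\beta$,*
$$\|\nabla F(\hat x)\|^2\le\frac{C}{\alpha^8}\,\rho\,\lambda_{r+1}^2D^2+\frac{C}{\alpha^4}\Big(\frac{rL\Delta'\ln(eN)}{N}+\frac VB\Big). \tag{8}$$

*Proof:* See Appendix C.

With $B=N$, the second term is $O(T^{-1/2})$ up to logarithms. The output is itself a pruned model, and (8) bounds its full gradient. The price of not knowing $H$ is the factor $r\ln(eN)$ in the vanishing term and the powers of $1/\alpha$, which we have not optimized. The server's work per round is polynomial in $J$ and $Q$.

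**Remark 2.** Some condition of the form $r\lesssim s$ is necessary. If $H$ has $s+\alpha J$ eigenvalues equal to $L$, then (5) and Theorem 2 give a floor of at least $c\alpha L^2D^2$ for every algorithm.

## V. Examples

Let $\rho\le\rho^{\max}<1$, as in [1], and let $s\ge10$. Table I follows from (4), and from (5) with $n=J$ and $r=\lfloor s/2\rfloor$. The implied constants depend only on $\rho^{\max}$ and $\kappa$.

**TABLE I. Floor coefficient for several spectra**

| Spectrum of $H$ | $\Phi_s$ |
|---|---|
| All eigenvalues equal to $L$ | $\rho L^2$ |
| At most $s/2$ outliers above a bulk equal to $\mu$ | $\Theta(\rho\mu^2)$ |
| $\lambda_i=Li^{-\kappa}$ with $\kappa>0$ | $\Theta(\rho L^2J^{-2\kappa})$ |
| Rank at most $s$ | $0$ |

Scalar smoothness gives the coefficient $\rho L^2$ in every row. Algorithm 1 with $r=\lfloor s/2\rfloor$ attains the orders in the first three rows without knowing $H$. With $r=s-5$, it has no floor whenever the rank is at most $s-5$.

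In the first three rows, these orders are also optimal when $w_0=0$ and $D$ bounds the initial sublevel set. To see this, apply the construction of Appendix B to the matrix $\lambda_JI$. The resulting losses satisfy Assumption 1 for $H$, have condition number at most 3, and have a minimizer of norm at most $D$. Hence $\{F\le F(0)\}$ lies in the ball of radius $3D$, and the floor is at least $c\rho\lambda_J^2D^2$.

## VI. Conclusion

Under a fixed curvature matrix, the minimax floor of pruned FL is $\Phi_sD^2$ up to a universal constant. Quantization and random device selection affect only the speed at which the floor is reached. When the retained weights outnumber the stiff directions by a fixed fraction of $J$, the largest curvature can be removed from the floor without knowing those directions. It remains open whether a polynomial-time algorithm can attain $O(\Phi_sD^2)$ for every unknown spectrum.

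## Appendix A: Proofs of Lemma 2 and Theorem 1

Write $h_{-i}$ for the list $h$ without $h_i$. If $\operatorname{rank}H\le s$, the pruning error is zero and Lemma 2 is immediate. Assume that the rank exceeds $s$.

*Expected error.* This computation follows [11], [14]. Put $y=Hw$, and let $H_{\mathcal S}$ be the columns of $H$ indexed by $\mathcal S$. The squared error is the squared distance from $y$ to their span, namely
$$\det\mathrm{Gram}(H_{\mathcal S},y)\big/\det\mathrm{Gram}(H_{\mathcal S}).$$
By Cauchy–Binet, the denominators sum to $e_s(h)$. The numerators sum to the coefficient of $t^{s+1}$ in
$$\det\big(I+t(H^2+yy^\top)\big)-\det(I+tH^2)=t\sum_ih_i\langle w,v_i\rangle^2\prod_{l\ne i}(1+th_l),$$
where the $v_i$ are orthonormal eigenvectors of $H$. A set with zero denominator also has zero numerator. Therefore
$$\mathbb E\|H(w-x)\|^2=\sum_i\frac{h_ie_s(h_{-i})}{e_s(h)}\langle w,v_i\rangle^2.$$
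For $i>1$ we have $h_1e_s(h_{-1})-h_ie_s(h_{-i})=(h_1-h_i)e_s(h_{-1,-i})\ge0$. So the largest coefficient is $\Phi_s$.

*Upper bounds.* The numbers $e_s(h_{-i})/e_s(h)$ sum to $J-s$, and the first is the smallest. This gives $\Phi_s\le\rho h_1$. Since $e_s(h)\ge h_1e_{s-1}(h_{-1})$, we also have
$$\Phi_s\le\gamma:=e_s(h_{-1})/e_{s-1}(h_{-1}). \tag{9}$$
We bound $\gamma$ by counting, as in [13]. Every $s$-subset of $\{2,\dots,J\}$ has at least $s-r+1$ elements above $r$. Every $(s-1)$-subset omits exactly $J-s$ elements. Hence
$$(s-r+1)\,e_s(h_{-1})\le e_{s-1}(h_{-1})\sum_{i=r+1}^{r+J-s}h_i,$$
which proves the right side of (5).

*Lower bound.* We may assume $h_n>0$. Take $H$ diagonal, with $w_i=h_i^{-1/2}$ for $i\le n$ and $w_i=0$ otherwise. This is a classical example in best-term approximation. An $s$-sparse $x$ misses at least $n-s$ of these entries, so
$$\frac{\|H(w-x)\|^2}{\|w\|^2}\ge\frac{n-s}{\sum_{i\le n}1/h_i}\ge\Big(1-\frac sn\Big)h_n. \tag{10}$$
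Comparing this with the expected-error bound proves the left side of (5). ∎

*Proof of Theorem 1.* Let $\bar g_t=\frac1K\sum_k\nabla F_k(x_t^k)$. Condition on $w_t$ and the pruned models. Smoothness, Lemma 1, and $\eta L\le1$ give
$$\begin{aligned}\mathbb EF(w_{t+1})&\le F(w_t)-\eta\langle\nabla F(w_t),\bar g_t\rangle+\tfrac{L\eta^2}{2}\big(\|\bar g_t\|^2+V\big)\\&\le F(w_t)-\tfrac\eta2\|\nabla F(w_t)\|^2+\tfrac\eta2\|\bar g_t-\nabla F(w_t)\|^2+\tfrac{L\eta^2V}{2}.\end{aligned}$$
By Assumption 1, Minkowski's inequality, Lemma 2, and Assumption 3(b),
$$\big(\mathbb E\|\bar g_t-\nabla F(w_t)\|^2\big)^{1/2}\le\frac DK\sum_k\sqrt{\Phi_{s_t^k}(H_k)}.$$
Taking expectations and summing over $t$ yields (6). ∎

## Appendix B: Proofs of Theorem 2 and Remark 1

Write $\Phi=\Phi_s$. For the lower bound we may assume $\Phi>0$. We first find a model that no mask approximates well.

**Lemma 4.** *There are a matrix $H$ with the given spectrum and a vector $w\ne0$ such that $\|H(w-x)\|^2\ge\Phi\|w\|^2/40$ for every $s$-sparse $x$.*

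*Proof:* It suffices to prove the bound for a quadratic form $W\succeq0$ whose $i$-th largest eigenvalue is at most $h_i$. Raising its eigenvalues to $h_i$ then gives $H^2\succeq W$.

*Step 1: a balance inequality.* We first prove a form of Darroch's mean–mode inequality [23]. Fix $i\ge2$ and put $E_j=e_j(h_{-1,-i})$, with $E_{-1}=0$. The number $\gamma$ in (9) equals $(E_s+h_iE_{s-1})/(E_{s-1}+h_iE_{s-2})$. Newton's inequality $E_sE_{s-2}\le E_{s-1}^2$ therefore gives $\gamma E_{s-2}\le E_{s-1}$. Consequently,
$$\frac{h_iE_{s-2}}{e_{s-1}(h_{-1})}\le\frac{h_i}{h_i+\gamma}\le\frac{h_i}{h_i+\Phi}.$$
The left sides sum to $s-1$, so
$$\sum_{i\ge2}\frac{h_i}{h_i+\Phi}\ge s-1. \tag{11}$$

Let $n\ge1$ be the number of indices with $h_i\ge\Phi/4$. Define
$$\nu=n-s,\qquad X=\sum_{i\le n}\min\{1,\Phi/h_i\},\qquad Y=\sum_{i>n}h_i/\Phi.$$
The left side of (11) is at most $n-1-(X-1)/2+Y$. Thus $X\le2(Y+\nu)+1$.

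We also have $Y+\nu\ge1$. This is clear if $\nu\ge1$, and otherwise it follows from (5) with $r=n$. Hence
$$\sum_{i\le n}\Phi/h_i\le4X\le12(Y+\nu)\le24\max\{Y,\nu\}. \tag{12}$$

*Step 2: the case $Y\le\nu$.* Here $\nu\ge1$. By (12), the diagonal example (10) has ratio at least $\Phi/24$.

*Step 3: the case $Y>\nu$.* Here $Y>0$. Define a unit vector $u$ by $u_i=\sqrt{h_i/(Y\Phi)}$ for $i>n$ and $u_i=0$ otherwise. Put
$$W=\operatorname{diag}(0,h_2,\dots,h_J)+\tfrac\Phi2uu^\top.$$
By interlacing, the $i$-th eigenvalue of $W$ is at most $h_i$ for $i\ge2$. The largest is at most $\max\{h_2,3\Phi/4\}\le h_1$.

Let $w_1=0$, let $w_i=\sqrt{\Phi/(16Yh_i)}$ for $2\le i\le n$, and let $w_i=u_i$ for $i>n$. By (12), $\|w\|^2\le5/2$. For an $s$-sparse $x$, put $f=w-x$. It remains to show $f^\top Wf\ge\Phi/16$.

Suppose that $x$ vanishes at exactly $j$ of the indices $2,\dots,n$. Each contributes $\Phi/(16Y)$, so we are done if $j\ge Y$.

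Otherwise, the part $\mathcal S$ of the support above $n$ has size at most $1-\nu+j\le2Y$. Since $u_i^2\le1/(4Y)$, we get $\|u_{\mathcal S}\|^2\le1/2$. Put $t=|\langle u_{\mathcal S},f\rangle|$. Then $\langle u,f\rangle\ge\frac12-t$, and Cauchy–Schwarz gives $t^2\le\frac2\Phi\sum_{i\in\mathcal S}h_if_i^2$. Therefore
$$f^\top Wf\ge\tfrac\Phi2\big(t^2+(\tfrac12-t)_+^2\big)\ge\Phi/16.\qquad∎$$

*Lower bound in (7).* Take $H$ from Lemma 4, and scale its vector to $w^\circ$ with $\|w^\circ\|=D/2$. Let $d$ be the minimum of $\|H(w^\circ-x)\|$ over $s$-sparse $x$. Then $d^2\ge\Phi D^2/160$ and $d\le\lambda_1D/2$.

Let $v_1$ be a unit leading eigenvector of $H$, and put $\psi(y)=\langle v_1,y\rangle(1-\|y\|^2)_+^3$. This function is $C^2$, and $\nabla\psi(0)=v_1$. At radius $t\le1$,
$$\|\nabla^2\psi\|\le18t(1-t^2)^2+24t^3(1-t^2)\le10.$$
With $y=H(w-w^\circ)$, define
$$F_\pm(w)=\tfrac14(w-w^\circ)^\top H(w-w^\circ)\pm\frac{d^2}{40\lambda_1}\psi(y/d).$$
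The Hessians are $\frac12H\pm\frac1{40\lambda_1}H(\nabla^2\psi)H$. They lie between $H/4$ and $3H/4$, and $\|\nabla^2F_\pm\,u\|\le\frac34\|Hu\|$ for all $u$. So both losses are convex and satisfy Assumption 1.

On the line $w^\circ+tv_1$, each gradient is parallel to $v_1$, with opposite signs at $t=\pm d/\lambda_1$. Each loss therefore has a minimizer of norm at most $D$.

Give all devices the loss $F_+$, or give all of them $F_-$. Every $s$-sparse model has $\|y\|\ge d$, and there the two losses have the same value and gradient. The output thus has the same law in both cases.

At any $w$, we have $\nabla F_\pm=y/2\pm(dv_1/40+f)$ for a vector $f$ with $\|f\|\le\|y\|/4$. Hence
$$\frac{\|\nabla F_+\|^2+\|\nabla F_-\|^2}{2}\ge\frac{\|y\|^2}{4}+\Big(\frac d{40}-\frac{\|y\|}4\Big)_+^2\ge\frac{d^2}{2000}.$$
Taking expectations proves the lower bound.

*Upper bound in (7).* Apply Lemma 2 to a stationary point of norm at most $D$. It shows that some $s$-sparse $x$ has $\|\nabla F(x)\|^2\le\Phi D^2$.

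List a dense sequence of $s$-sparse models with $\|x_i\|\le i$. Let $n=\lfloor T^{1/5}\rfloor$. Average (3) over $\lfloor T/n\rfloor$ rounds at each of $x_1,\dots,x_n$, with fixed $\pi,b,q$, and return the model with the smallest estimate. By smoothness, the one-round variance at $x_i$ is $O(i^2)$. The mean-square errors therefore sum to $O(n^4/T)\to0$. Continuity of $\nabla F$ completes the proof. ∎

*Proof of Remark 1.* Let $F$ be convex with a minimizer $w^*$ of norm at most $D$, and start at zero. In each of $N$ steps, prune $w$ once and average (3) over $B$ rounds to get $g$. Let $w^+$ be the projection of $w-g/L$ onto the ball of radius $2D$.

Compensated pruning has $\|Hx\|\le\|Hw\|$, so $V$ is finite. The error $f=g-\nabla F(w)$ satisfies $\mathbb E\|f\|^2\le4\Phi D^2+V/B$. With $p=w^+-w$, the projection gives $\langle g,p\rangle\le-L\|p\|^2$. Thus
$$F(w^+)\le F(w)+\|f\|^2/L-L\|p\|^2/4.$$

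We also have $-g-Lp=\nu w^+$ with $\nu\ge0$, where $\nu=0$ unless $\|w^+\|=2D$. The vector $y=\nabla F(w^+)+\nu w^+$ has norm at most $\|f\|+2L\|p\|$. Convexity gives $\langle\nabla F(w^+),w^+-w^*\rangle\ge0$, so $2\nu D^2\le3D\|y\|$. It follows that $\|\nabla F(w^+)\|\le4\|y\|$.

Summing over the steps bounds the average of $\mathbb E\|\nabla F(w^+)\|^2$ by $C(\Phi D^2+L\Delta/N+V/B)$. ∎

## Appendix C: Proof of Theorem 3

*Step 1: accuracy of the estimates.* Put $\delta=6\sqrt{V/B}$. By Lemma 1, a group mean is within $\delta/3$ of the gradient with probability at least $3/4$. By Hoeffding's inequality, more than half of the means are this close, except with probability $e^{-Q/8}$.

In that case the chosen ball has radius at most $2\delta/3$ and contains a close mean. So with probability at least $1-\beta$, all $N$ estimates have error at most $\delta$. The rest of the proof is deterministic on this event.

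*Step 2: the stiff subspace.* Let $\mathcal V$ be spanned by $r$ leading eigenvectors of $H$, and put $\mu=\lambda_{r+1}$. For a unit vector $u\perp\mathcal V$, integration along the segment from $x'$ to $x$ gives
$$|F(x+tu)-F(x'+tu)-F(x)+F(x')|\le|t|\,\|Hu\|\,\|x-x'\|.$$
Divide by $|t|$ and let $t\to0$. Since $\|Hu\|\le\mu$, we obtain
$$\operatorname{dist}\big(\nabla F(x)-\nabla F(x'),\mathcal V\big)\le\mu\|x-x'\|. \tag{13}$$

*Step 3: a stall reveals a new direction.* Lemma 3 gives $\|u_{\mathcal C}\|\ge\frac a{4J}\|u\|\ge\frac\alpha{36}\|u\|$ for $u\in\mathcal U$. Lines 3 and 4 give
$$\|\tilde g_{\mathcal A}\|^2\ge\frac n{m+n}\|\tilde g\|^2\ge\frac\alpha9\|\tilde g\|^2.$$

Any $y\in\mathcal U+\operatorname{span}(g_0)$ can be written as $y=t\tilde g+u$ with $u\in\mathcal U$. By line 2, $\tilde g_{\mathcal C}\perp u_{\mathcal C}$. As $\mathcal C\subset\mathcal A$, this yields $\|u\|\le\frac{36}\alpha\|y_{\mathcal A}\|$. It follows that
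$$\|t\tilde g\|\le\frac3{\sqrt\alpha}\big(\|y_{\mathcal A}\|+\|u\|\big)\le216\,\alpha^{-3/2}\|y_{\mathcal A}\|.$$
Adding the two bounds shows $\|y_{\mathcal A}\|\ge3\theta\|y\|$.

At a stall, write $g=y+f$ with such a $y$. Then
$$3\theta(\|g\|-\|f\|)\le\|y_{\mathcal A}\|\le\theta\|g\|+\|f\|,$$
so $\|f\|\ge\theta\|g\|$. In particular,
$$\operatorname{dist}(g-g_0,\mathcal U)\ge\theta\|g\|. \tag{14}$$

*Step 4: each run is short.* Define
$$\ell=\frac{8D}\theta\sqrt{\frac{5\rho}\alpha},\qquad\zeta=3(\mu\ell+2\delta+L\eta),\qquad\varepsilon=\frac{20\zeta}{\theta\sqrt\alpha}.$$
Suppose, for a contradiction, that all $N$ estimates have norm greater than $\varepsilon$.

The displacement $p$ in line 6 satisfies $\|p\|\le2\eta$ and
$$\langle g,p\rangle\le-\eta\|g_{\mathcal A}\|+\tfrac14\theta\eta\|g\|\le-\tfrac34\theta\eta\varepsilon.$$
Since $\theta\varepsilon\ge8\max\{\delta,L\eta\}$, smoothness gives
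$$F(x+p)-F(x)\le-\tfrac34\theta\eta\varepsilon+2\eta\delta+2L\eta^2\le-\tfrac14\theta\eta\varepsilon.$$
Thus a run uses at most $4\Delta'/(\theta\eta\varepsilon)+1$ estimates. Every model also has $F\le F_*+\Delta'$, so its norm is at most $D$ under either hypothesis of the theorem.

*Step 5: there are few runs.* At the start of a cycle, line 3 ensures
$$\|x_{\mathcal P}\|^2\le\frac{2n}{\frac25(s-r)}D^2\le\frac{5\rho D^2}{\alpha}.$$
Every step that does not end the cycle reduces $\|x_{\mathcal P}\|$ by $\theta\eta/4$ and moves $x$ by at most $2\eta$. A stall therefore occurs within distance $\min\{\ell,2\eta N\}$ of the cycle's first model. By (13) and smoothness, its vector $y=g-g_0$ satisfies
$$\operatorname{dist}(y,\mathcal V)\le\zeta,\qquad\|y\|\le(2N+1)\zeta.$$

Let $t_1\ge\dots\ge t_J$ be the eigenvalues of $M/\zeta^2$. The weights of the rank-one terms in $M$ sum to at most $2r$. The trace of $M$ on $\mathcal V^\perp$ is therefore at most $2r\zeta^2$. By Ky Fan's principle and $a\ge\alpha J/9$, at all times
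$$\sum_{i>r}t_i\le2r,\qquad t_{r+a+1}\le\frac{2r}{a}\le\frac{18}\alpha,\qquad\sum_it_i\le2r(2N+1)^2. \tag{15}$$

Consider the potential $\Psi=\ln\det(I+M/\zeta^2)$, which starts at zero. Multiplying $M$ by $1-\frac1{2r}$ lowers $\ln(1+t_i)$ by at most $\min\{1/r,\,t_i/(2r)\}$. By (15), the total loss is at most 2.

On $\mathcal U^\perp$, the matrix $\zeta^2I+M$ has eigenvalues at most $19\zeta^2/\alpha$. By (14) and the matrix determinant lemma, adding $yy^\top$ then raises $\Psi$ by at least
$$\ln\Big(1+\frac{\alpha\theta^2\varepsilon^2}{19\zeta^2}\Big)=\ln\Big(1+\frac{400}{19}\Big)>3.$$
So every stall raises $\Psi$ by at least 1. On the other hand, (15) and concavity give
$$\Psi\le r\ln\big(1+2(2N+1)^2\big)+2r\le r(5+2\ln N).$$
There are therefore at most $R=6r\ln(eN)$ runs.

*Step 6: conclusion.* Steps 4 and 5 give $N\le R\big(4\Delta'/(\theta\eta\varepsilon)+1\big)$. Since $N\ge2R$,
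$$\varepsilon\le\frac{8R\Delta'}{\theta\eta N}=\frac{48L\eta}\theta.$$
This contradicts $\varepsilon\ge60L\eta/\theta$. Hence some estimate has norm at most $\varepsilon$, and
$$\|\nabla F(\hat x)\|\le\varepsilon+\delta\le C\alpha^{-4}\sqrt\rho\,\mu D+C\alpha^{-2}(L\eta+\delta).$$
Squaring gives (8). ∎
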